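\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{assumptionM}{Assumption M}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Ee}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Sspace}{\mathcal{S}^{2}}
\newcommand{\Mspace}{\mathcal{M}^{2}}
\newcommand{\Cl}{\mathfrak{C}}
\newcommand{\Ef}[2]{\mathcal{E}^{f}_{#1,#2}}
\newcommand{\Snell}{\mathcal{R}^{f}}
\newcommand{\esssup}{\operatorname*{ess\,sup}}
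\newcommand{\essinf}{\operatorname*{ess\,inf}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}\ }

\title[Global Duality Gap and Domineering Claims]
{The Global Duality Gap in Nonlinear Optimal Stopping
and Minima of Domineering Claims}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider optimal stopping of an arbitrary optional reward in
$\mathcal S^2$ under a monotone $f$-expectation with Lipschitz driver,
in any filtration carrying a Brownian motion and a (possibly zero)
Poisson random measure. For left-limited, right-upper semicontinuous
rewards in the Brownian--Poisson filtration, Bouhadou, Lamhadoul and
Ouknine represented the value at a stopping time by domineering claims
starting at that time. We compute the dual value over global claims,
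which are defined on the whole time interval. Their lower envelope is
$R+J$, where $R$ is the nonlinear Snell envelope and $J$ consists of the
jumps of the predictable reflection process at which no new information
arrives. The gap $J$ vanishes if the reward is left-upper semicontinuous
at predictable times. In that case, and for every reward if the
filtration is quasi-left-continuous, the minimum of two global claims
attains the envelope at any finitely many prescribed stopping times.
When the reflection is continuous, the minimum of three global claims
approximates $R$ within any $\varepsilon>0$, almost surely at all times,
with an $\mathcal S^2$ bound independent of $\varepsilon$. In the
Brownian--Poisson filtration, the least number of claims giving uniform
approximation for all rewards with continuous reflection is three if the
jump intensity is finite, and two if it is infinite.
\end{abstract}

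\maketitle
\pagestyle{plain}

\section{Introduction}
\label{sec:introduction}

The value of an optimal stopping problem can be approached from two
sides. Every stopping rule gives a lower bound, and every martingale
lying above the reward gives an upper bound. Under linear expectation,
the Doob--Meyer decomposition of the Snell envelope supplies a martingale
for which the upper bound is exact at the initial time. This is the basis
of the dual methods of Davis and Karatzas~\cite{DK}, Rogers~\cite{Rogers}
and Haugh and Kogan~\cite{HK}, and of Jamshidian's theory of domineering
claims~\cite{Jamshidian}.

The same bounds are available when conditional expectation is replaced by
the evaluation $\mathcal E^f$ generated by a backward stochastic
differential equation (BSDE) with a Lipschitz driver $f$, provided this
evaluation is monotone. Given a horizon $T$ and an optional reward $Y$,
the value at a stopping time $S$ is
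\begin{equation}
\label{eq:value}
\Snell(S)=\esssup_{\tau\in\T_S}\Ef{S}{\tau}(Y_\tau),
\end{equation}
where $\T_S$ is the set of stopping times between $S$ and $T$. It equals
$R_S$, where the nonlinear Snell envelope $R$ solves a reflected BSDE with
obstacle $Y$. The reflection term has the form
\[
K_t=A_t+B_{t-},
\]
with $A$ and $B$ nondecreasing, $A$ predictable and $B$ purely
discontinuous. Grigorova et al.\ proved this for right-upper
semicontinuous rewards in~\cite{GIOOQ}, and for irregular rewards and
general filtrations in~\cite{GIOQ}. Elmansouri, Ouknine and
Ouknine~\cite{EOO} recently obtained a version for Meyer $\sigma$-fields.

The dual side was developed by Bouhadou, Lamhadoul and
Ouknine~\cite{BLO}. Let $\Cl_S$ be the class of strong
$\mathcal E^f$-martingales on $[S,T]$ that dominate $Y$ there, and call
the elements of $\Cl:=\Cl_0$ \emph{global claims}. In the
Brownian--Poisson filtration, and for left-limited, right-upper
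semicontinuous rewards, Propositions~4.7 and~4.8 of~\cite{BLO} state that
\begin{equation}
\label{eq:BLO}
R_S=\min_{D\in\Cl_S}D_S,
\qquad
\bigl(\exists D\in\Cl:\ D_S=R_S\bigr)\iff K_S=0 .
\end{equation}
The first formula uses a different class of claims for each $S$. By the
second, no single global claim remains exact once reflection has begun.
Neither determines what the global claims achieve together. What is
$\essinf_{D\in\Cl}D_S$, and how many claims are needed to reach it?

We study these questions for every optional reward $Y\in\Sspace$, every
Lipschitz driver with a monotone evaluation, and every filtration carrying
a Brownian motion and a Poisson random measure, whose intensity measure
$\nu$ on the mark space $E$ may be zero.

Our main result, Theorem~\ref{thm:global}, is the global dual
representation
\begin{equation}
\label{eq:intro-global}
\boxed{\ \essinf_{D\in\Cl}D_S=\Snell(S)+J_S\ }
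\end{equation}
at every stopping time $S$. The process $J$ equals the jump $\Delta A$ at
predictable times at which the filtration reveals nothing new, and is zero
elsewhere. One countable family of claims, all optimal at time zero,
gives the infimum at all times simultaneously. In a quasi-left-continuous
filtration, such as that of~\cite{BLO}, we have $J=\Delta A$. If $Y$ is
left-upper semicontinuous at predictable times, then $J=\Delta A=0$ in any
of our filtrations. Thus the reflection accumulated before $S$, which
prevents attainment in~\eqref{eq:BLO}, contributes nothing to the duality
gap.

A single claim attains the infimum in~\eqref{eq:intro-global} if and only
if $K_S=J_S$. Two claims do much better. Given stopping times
$S_1,\dots,S_r$, Theorem~\ref{thm:two} provides $D^1,D^2\in\Cl$ with
\begin{equation}
\label{eq:intro-two}
\boxed{\ D^1_{S_l}\wedge D^2_{S_l}=\Snell(S_l)+\Delta A_{S_l},
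\qquad l=1,\dots,r.\ }
\end{equation}
In both of the cases just mentioned, this is exactly the global dual value.

We then ask for a finite family that works at all times. If $K$ is
continuous, which holds for instance for continuous rewards, then for each
$\eps>0$ Theorem~\ref{thm:three} provides $D^1,D^2,D^3\in\Cl$ such that,
almost surely,
\begin{equation}
\label{eq:intro-three}
\boxed{\ R_t\leq D^1_t\wedge D^2_t\wedge D^3_t\leq R_t+\eps,
\qquad 0\leq t\leq T.\ }
\end{equation}
The claims in~\eqref{eq:intro-two} and~\eqref{eq:intro-three} start from
$R_0$, and their $\Sspace$ norms are bounded independently of the stopping
times and of $\eps$. If $\nu(E)=\infty$, two claims suffice
in~\eqref{eq:intro-three}. In the Brownian--Poisson filtration with
$\nu(E)<\infty$, every driver admits a continuous reward for which two
claims fail for all $\eps$ (Theorem~\ref{thm:sharp}).

Both statements in~\eqref{eq:BLO} are recovered in our wider framework. For
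the first one, this is a short combination of the construction
in~\cite{BLO} with the results of~\cite{GIOQ}. Our contribution lies in the
global statements, which to our knowledge are new even for $f=0$.

The proofs regard $D-R$ as a nonnegative surplus that receives the inflow
$dK$. Two claims exchange surplus through a martingale, as in the
gambler's ruin problem, until one of them has none left. Because the
exchange has zero sum, an a priori bound holds however fast it is run.
With three claims, one stays close to $R$ while the other two play.

Several earlier ideas are related to this construction. Speeding up a
Brownian integral so that it reaches a target before a deadline is a
classical device; see Dudley~\cite{Dudley}. Czichowsky and
Schachermayer~\cite[Theorem~2.8]{CS} showed that, in the presence of a
Brownian motion, an optional strong supermartingale is a limit of bounded
martingales, in probability at each stopping time. Those martingales are
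not required to dominate their limit, and it is domination that creates
the gap $J$. Gilat~\cite{Gilat} and Barlow~\cite{Barlow} represented a
nonnegative right-continuous submartingale as the absolute value of a
martingale, in law and on an enlarged space respectively. Its negative is
then a minimum of two martingales. Theorem~\ref{thm:sharp} shows that in a
fixed filtration this can fail for square-integrable martingales, even
approximately.

Section~\ref{sec:framework} fixes the framework. Section~\ref{sec:snell}
presents the reflected BSDE, the gap process and local duality.
Section~\ref{sec:transfers} constructs the exchanges between claims.
Section~\ref{sec:duality} proves the global results and the lower bounds
on the number of claims.

\section{Probabilistic framework and nonlinear evaluation}
\label{sec:framework}

Fix $T>0$ and a filtered probability space $(\Omega,\F,\mathbb F,\Pp)$,
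$\mathbb F=(\F_t)_{t\in[0,T]}$, satisfying the usual conditions. It
carries a one-dimensional $\mathbb F$-Brownian motion $W$ and an
independent $\mathbb F$-Poisson random measure $N$ on $[0,T]\times E$ with
compensator $dt\,\nu(de)$. The measure $\nu$ is $\sigma$-finite and may be
zero, and $\widetilde N$ is the compensated measure.

We speak of the \emph{Brownian--Poisson filtration} when $\mathbb F$ is
the augmented filtration generated by $W$ and $N$. This is assumed only
where stated. We call $\mathbb F$ \emph{quasi-left-continuous} if
$\F_\theta=\F_{\theta-}$ for every predictable time $\theta\leq T$, with
$\F_{0-}=\F_0$. The Brownian--Poisson filtration has this property. For
standard facts on predictable times, compensators and stochastic
exponentials, see~\cite[Chapters~I and~II]{JS}.

Our notation is as follows.
\begin{itemize}
\item $\T$ is the set of stopping times with values in $[0,T]$, and
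$\T_S=\{\tau\in\T:\tau\geq S\}$.
\item $\Sspace$ is the space of optional processes $X$ with
$\|X\|_{\Sspace}:=\|\sup_t|X_t|\|_2<\infty$.
\item $\Mspace$ is the space of c\`adl\`ag square-integrable martingales
$n$ with $n_0=0$, normed by $\|n\|_{\Mspace}=\|n_T\|_2$.
\item $\mathbb V=\mathbb R\times L^2(\nu)$, with its Hilbert norm
$|\cdot|$.
\item $\Delta X_t=X_t-X_{t-}$ is the left jump of a process.
\end{itemize}
Relations between processes hold up to evanescence. By the section
theorem, for optional processes this is the same as holding almost surely
at each stopping time.

Each $n\in\Mspace$ has a unique decomposition
\begin{equation}
\label{eq:orthogonal}
n_t=\int_0^t z_s\,dW_s+\int_0^t\!\!\int_E k_s(e)\,\widetilde N(ds,de)
+n^\perp_t,
\end{equation}
where $n^\perp$ is strongly orthogonal to all square-integrable integrals
against $W$ and $\widetilde N$. In the Brownian--Poisson filtration,
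$n^\perp=0$. We write $\pi(n)=(z,k)$, a predictable $\mathbb V$-valued
process. The map $\pi$ is linear, and
\begin{equation}
\label{eq:pi}
\pi\Bigl(\int\phi\,dn\Bigr)=\phi\,\pi(n),
\qquad
\Ee\int_a^b|\pi_s(n)|^2\,ds\leq\Ee\bigl[(n_b-n_a)^2\bigr]
\end{equation}
for bounded predictable $\phi$ and $0\leq a\leq b\leq T$. By localization,
$\pi$ and the first identity extend to locally square-integrable
martingales and locally bounded $\phi$.

\begin{definition}[Lipschitz driver]
A Lipschitz driver is a map
$f:\Omega\times[0,T]\times\mathbb R\times\mathbb V\to\mathbb R$,
measurable for the product of the predictable and Borel $\sigma$-fields,
such that $\Ee\int_0^T f(t,0,0)^2\,dt<\infty$ and, for a constant $L$,
\[
|f(t,y,p)-f(t,y',p')|\leq L\bigl(|y-y'|+|p-p'|\bigr).
\]
\end{definition}

\begin{definition}[$f$-expectation]
For $\tau\in\T$ and $\xi\in L^2(\F_\tau)$, let
$(V,\mu)\in\Sspace\times\Mspace$ be the solution, unique on $[0,\tau]$, of
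\[
V_t=\xi+\int_t^\tau f(s,V_s,\pi_s(\mu))\,ds-(\mu_\tau-\mu_t),
\qquad t\leq\tau;
\]
see~\cite[Definition~2.2]{GIOQ}. For a stopping time $\sigma\leq\tau$, set
$\Ef{\sigma}{\tau}(\xi)=V_\sigma$.
\end{definition}

The standard estimate for Lipschitz BSDEs gives
\begin{equation}
\label{eq:stability}
\|\Ef{\sigma}{\tau}(\xi)-\Ef{\sigma}{\tau}(\xi')\|_2
\leq C(L,T)\,\|\xi-\xi'\|_2 .
\end{equation}

Throughout the paper, $Y\in\Sspace$ is an arbitrary reward and $f$ is a
Lipschitz driver with the following property.

\begin{assumptionM}
For $\sigma\leq\tau$ in $\T$ and $\xi\leq\xi'$ in $L^2(\F_\tau)$, we have
$\Ef{\sigma}{\tau}(\xi)\leq\Ef{\sigma}{\tau}(\xi')$.
\end{assumptionM}

In the setting of~\cite{BLO}, this follows from Assumption~A of that paper
by the comparison theorem of Quenez and Sulem~\cite[Theorem~4.2]{QS}.

\section{The nonlinear Snell envelope}
\label{sec:snell}

\subsection{Reflected BSDE and the gap process}

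Put $\overline Y_t=\limsup_{s\uparrow t,\,s<t}Y_s$. We quote the next
result from~\cite[Theorems~3.1 and~4.1]{GIOQ}. It is written there for
Euclidean marks, but the mark space enters only
through~\eqref{eq:orthogonal}.

\begin{theorem}[Reflected BSDE]
\label{thm:rbsde}
There are $R,A,B\in\Sspace$ and $M\in\Mspace$ with the following
properties. The processes $A$ and $B$ are nondecreasing and
right-continuous, $A$ is predictable with $A_0=0$, and $B$ is purely
discontinuous with $B_{0-}=0$. With $K_t=A_t+B_{t-}$,
\begin{equation}
\label{eq:rbsde}
R_t=Y_T+\int_t^T f(s,R_s,\pi_s(M))\,ds-(M_T-M_t)+K_T-K_t,
\qquad R\geq Y.
\end{equation}
For all predictable $\theta\in\T$ with $\theta>0$ and all $\tau\in\T$,
\[
\int_0^T\ind_{\{R_{t-}>\overline Y_t\}}\,dA^c_t=0,
\qquad
(R_{\theta-}-\overline Y_\theta)\Delta A_\theta=0,
\qquad
(R_\tau-Y_\tau)\Delta B_\tau=0,
\]
where $A^c$ is the continuous part of $A$. These properties determine
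$(R,M,K)$. Moreover, for every $S\in\T$,
\begin{equation}
\label{eq:linear}
R_S=\esssup_{\tau\in\T_S}
\Ee\Bigl[Y_\tau+\int_S^\tau f(s,R_s,\pi_s(M))\,ds\Bigm|\F_S\Bigr].
\end{equation}
\end{theorem}

We set $\Delta A_0=0$ and $K^d=K-A^c$. Note that $K_t-K_{t-}=\Delta A_t$
and $K_{t+}-K_t=\Delta B_t$. Integrals against $K$ are understood as
\[
\int_\sigma^t\phi_s\,dK_s
=\int_{(\sigma,t]}\phi_s\,dA_s+\int_{[\sigma,t)}\phi_s\,dB_s .
\]

\begin{definition}[Gap process]
\label{def:gap}
For a predictable $\theta\in\T$, let $Q_\theta\in\F_{\theta-}$ be the
essential intersection of the events
\[
\bigl\{\Pp(F\mid\F_{\theta-})\in\{0,1\}\bigr\},\qquad F\in\F_\theta .
\]
Choose predictable times $\theta_l$, $l\geq1$, with values in $(0,T]$,
whose graphs cover $\{\Delta A>0\}$. Set $J_t(\omega)=\Delta A_t(\omega)$
if $t=\theta_l(\omega)$ and $\omega\in Q_{\theta_l}$ for some $l$, and
$J_t(\omega)=0$ otherwise.
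\end{definition}

Thus $Q_\theta$ is the event on which nothing is learned at time $\theta$.
We have $0\leq J\leq\Delta A$, and $J=\Delta A$ when $\mathbb F$ is
quasi-left-continuous. Theorem~\ref{thm:global} will show that $J$ does
not depend on the choice of $(\theta_l)$.

We call $Y$ \emph{left-upper semicontinuous at predictable times} if
$\overline Y_\theta\leq Y_\theta$ a.s.\ for every predictable
$\theta\in\T$ with $\theta>0$.

\begin{lemma}
\label{lem:jumps}
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item If $\theta\in\T$ is predictable and $n\in\Mspace$, then
$\Delta n_\theta=0$ a.s.\ on $Q_\theta$.
\item If $Y$ is left-upper semicontinuous at predictable times, then $A$
is continuous. If $Y$ is also right-continuous, then $K$ is continuous.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For $F\in\F_\theta$ and $\alpha=\Pp(F\mid\F_{\theta-})$,
\[
\Ee[\ind_{Q_\theta}(\ind_F-\alpha)^2]
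=\Ee[\ind_{Q_\theta}\alpha(1-\alpha)]=0.
\]
By linearity and approximation, $\xi=\Ee[\xi\mid\F_{\theta-}]$ on
$Q_\theta$ for all $\xi\in L^1(\F_\theta)$. Take $\xi=n_\theta$.

(ii) For predictable $\theta>0$, equation~\eqref{eq:rbsde} gives
$\Delta A_\theta=\Ee[R_{\theta-}-R_\theta\mid\F_{\theta-}]$. On the
$\F_{\theta-}$-measurable event $\{\Delta A_\theta>0\}$ we have
$R_{\theta-}=\overline Y_\theta\leq Y_\theta\leq R_\theta$, so this event
is null. If $Y$ is right-continuous, then on $\{\tau<T,\ \Delta B_\tau>0\}$
we have $R_\tau=Y_\tau=Y_{\tau+}\leq R_{\tau+}=R_\tau-\Delta B_\tau$, so
this event is null as well.
\end{proof}

\subsection{Surplus processes and local duality}

\begin{definition}[Domineering claims \cite{BLO}]
For $S\in\T$, let $\Cl_S$ be the set of $D\in\Sspace$, considered on
$[S,T]$, such that $D\geq Y$ on $[S,T]$ and $D$ is a strong
$\mathcal E^f$-martingale there. The latter means that
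$D_\sigma=\Ef{\sigma}{\tau}(D_\tau)$ for all $\sigma\leq\tau$ in $\T_S$.
We write $\Cl=\Cl_0$ and $\Cl^*=\{D\in\Cl:D_0=R_0\}$.
\end{definition}

We describe a claim by its \emph{surplus} $X=D-R$. Set
\[
g(t,x,p)=f(t,R_t,\pi_t(M))-f(t,R_t+x,\pi_t(M)+p).
\]
This function is $L$-Lipschitz in $(x,p)$ and satisfies
$|g(t,x,p)|\leq L(|x|+|p|)$. A process $D\in\Sspace$ is a strong
$\mathcal E^f$-martingale on $[S,T]$ exactly when it solves the BSDE with
terminal value $D_T$ there. Writing its martingale part as $M+n$ and
subtracting~\eqref{eq:rbsde}, we see that this is equivalent to
\begin{equation}
\label{eq:surplus}
X_t=X_S+\int_S^t g(s,X_s,\pi_s(n))\,ds+n_t-n_S+K_t-K_S,
\qquad S\leq t\leq T,
\end{equation}
for some $n\in\Mspace$. In particular,
\begin{equation}
\label{eq:surplus-jumps}
X_t=X_{t-}+\Delta n_t+\Delta A_t,\qquad X_{t+}=X_t+\Delta B_t .
\end{equation}

Given $X_S\in L^2(\F_S)$ and a locally square-integrable martingale $n$,
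pathwise Picard iteration yields a unique adapted solution
of~\eqref{eq:surplus}. Its values up to a stopping time depend only on $n$
stopped at that time. By the inequalities of Gronwall and Doob,
$n\mapsto X$ is a Lipschitz map from $\Mspace$ to $\Sspace$. We write
$X[n]$ for the solution with $S=0$ and $X_0=0$.

The next lemma is the integrating-factor argument
of~\cite[Proposition~4.7]{BLO}.

\begin{lemma}
\label{lem:rest}
Let $X$ solve~\eqref{eq:surplus} and let $\sigma\leq\rho$ in $\T_S$. If
$X_\sigma\geq0$ and $n$ is constant on $[\sigma,\rho]$, then
\[
0\leq X_t\leq e^{L(t-\sigma)}(X_\sigma+K_t-K_\sigma),
\qquad \sigma\leq t\leq\rho .
\]
\end{lemma}

\begin{proof}
By~\eqref{eq:pi}, $\pi(n)=0$ a.e.\ on $[\sigma,\rho]$. Write
$g(s,X_s,0)=a_sX_s$ with $|a|\leq L$, and let
$\Gamma_t=\exp\int_\sigma^t a_s\,ds$. Variation of constants gives
$X_t=\Gamma_t\bigl(X_\sigma+\int_\sigma^t\Gamma_s^{-1}\,dK_s\bigr)$, from
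which both bounds follow.
\end{proof}

Local duality now follows without any regularity of the reward. Under the
usual comparison condition, the identity $\Snell(S)=R_S$ is due
to~\cite{GIOQ}. We include a proof that uses only Assumption~M. As
in~\cite{EOO}, it takes a maximizing sequence from the linear
problem~\eqref{eq:linear}.

\begin{proposition}[Local dual representation]
\label{prop:local}
For every $S\in\T$,
\[
\Snell(S)=R_S=\essinf_{D\in\Cl_S}D_S,
\]
and the infimum is attained. In particular, every $D\in\Cl$ satisfies
$D\geq R$.
\end{proposition}

\begin{proof}
For $D\in\Cl_S$ and $\tau\in\T_S$, Assumption~M gives
$\Ef{S}{\tau}(Y_\tau)\leq\Ef{S}{\tau}(D_\tau)=D_S$. Hence
$\Snell(S)\leq D_S$. Let $X$ solve~\eqref{eq:surplus} with $X_S=0$ and
$n=0$. By Lemma~\ref{lem:rest}, $D^*=R+X$ belongs to $\Cl_S$, and
$D^*_S=R_S$. It remains to show that $R_S\leq\Snell(S)$.

Put $\xi_\tau=R_\tau-Y_\tau+K_\tau-K_S\geq0$. By~\eqref{eq:rbsde}
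and~\eqref{eq:linear}, the family $\Ee[\xi_\tau\mid\F_S]$, $\tau\in\T_S$,
has essential infimum zero. It is directed downwards, since stopping times
in $\T_S$ can be pasted along events of $\F_S$. Thus
$\Ee[\xi_{\tau_j}]\to0$ for some sequence $(\tau_j)$. The $\xi_\tau$ have
a common square-integrable bound, so $\xi_{\tau_j}\to0$ in $L^2$.
Lemma~\ref{lem:rest} gives
$0\leq D^*_{\tau_j}-Y_{\tau_j}\leq e^{LT}\xi_{\tau_j}$.
By~\eqref{eq:stability}, $\Ef{S}{\tau_j}(Y_{\tau_j})\to D^*_S=R_S$ in
$L^2$, as required.
\end{proof}

\section{Domineering claims and transfers of surplus}
\label{sec:transfers}

\subsection{Systems of claims}

\begin{definition}[System]
A \emph{system} of size $m\in\{2,3\}$ is a tuple
$\bn=(n^1,\dots,n^m)\in(\Mspace)^m$ such that
\[
n^1+\dots+n^m=0,\qquad X^i:=X[n^i]\geq0\quad(i=1,\dots,m).
\]
It \emph{ends at} $\sigma\in\T$ if $\bn=\bn_{\cdot\wedge\sigma}$. A system
$\bn'$ with $\bn'_{\cdot\wedge\sigma}=\bn$ is then called a
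\emph{continuation} of $\bn$.
\end{definition}

A system defines claims $D^i=R+X^i\in\Cl^*$. By Lemma~\ref{lem:rest}, if a
zero-sum tuple is constant after $\sigma$, it suffices to check $X^i\geq0$
on $[0,\sigma]$. In particular, the zero tuple is a system, and a stopped
system is a system.

All the integrability needed below comes from the following estimate.

\begin{lemma}[A priori bound]
\label{lem:apriori}
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item There is a constant $C_0$, depending only on $L$ and $T$, such that
every system satisfies
\[
\|X^i\|_{\Sspace}+\|n^i\|_{\Mspace}\leq C_0\|K_T\|_2,
\qquad i=1,\dots,m.
\]
\item A zero-sum tuple of $m$ locally square-integrable martingales, null
at zero and satisfying $X[n^i]\geq0$ for all $i$, is a system.
\item Let $\sigma_j\uparrow\sigma$ in $\T$. Let $\bn^{(j)}$ be systems such
that $\bn^{(j)}$ ends at $\sigma_j$ and $\bn^{(j+1)}$ continues
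$\bn^{(j)}$. Then there is a system $\bn$ that ends at $\sigma$ and
continues all of them. It satisfies $\Delta\bn_\sigma=0$ on the event
$\{\sigma_j<\sigma\text{ for all }j\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\Sigma=\sum_iX^i$. For a deterministic interval $[a,b]$ of length
$h$, consider the finite quantities
\[
u=\Bigl\|\sup_{[a,b]}\Sigma\Bigr\|_2,\qquad
v=\max_i\|n^i_b-n^i_a\|_2,\qquad
w=\|\Sigma_a\|_2+3\|K_T\|_2 .
\]
Put $\Theta=\sum_i\int_a^b|g(s,X^i_s,\pi_s(n^i))|\,ds$. Since the $X^i$
are nonnegative, \eqref{eq:pi} gives
\[
\|\Theta\|_2\leq Lh\,u+3L\sqrt h\,v .
\]
When the equations~\eqref{eq:surplus} are added, the martingales cancel.
Hence $u\leq w+\|\Theta\|_2$. Each equation separately, together with
$0\leq X^i\leq\Sigma$, gives $v\leq u+w+\|\Theta\|_2$. Therefore
$u+v\leq3w+3\|\Theta\|_2$. If $3Lh\leq\frac12$ and
$9L\sqrt h\leq\frac12$, we obtain $u+v\leq6w$. Starting from
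$\Sigma_0=0$, apply this successively on a finite partition of $[0,T]$
into such intervals.

(ii) Stopping along a localizing sequence produces systems. By~(i), their
$\Mspace$ norms are bounded, so each $n^i$ belongs to $\Mspace$.

(iii) By~(i), $(\bn^{(j)}_T)_j$ is an $L^2$-bounded martingale for the
filtration $(\F_{\sigma_j})_j$. Hence $\bn^{(j)}$ converges in
$(\Mspace)^m$ to some $\bn$, which is a system by continuity of
$n\mapsto X[n]$. We have $\bn_{\cdot\wedge\sigma_j}=\bn^{(j)}$ and
$\bn_T=\bn_\sigma=\lim_j\bn_{\sigma_j}$, which gives the remaining
assertions.
\end{proof}

\subsection{Proportional transfers}

We shall let a claim stake its current surplus on a given martingale $U$.
We first solve the resulting equation.

\begin{lemma}
\label{lem:proportional}
Let $\sigma\in\T$, let $x\geq0$ be $\F_\sigma$-measurable, and let
$U\in\Mspace$ satisfy $\Delta U\geq-1$. Let $G$ be the stochastic
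exponential of $U-U_{\cdot\wedge\sigma}$, and put
\[
\zeta=\inf\{t>\sigma:\Delta U_t=-1\},\qquad
\ell_t=L(1+|\pi_t(U)|),
\]
with $\inf\varnothing=\infty$. Then the equation
\begin{equation}
\label{eq:proportional}
X_t=x+\int_\sigma^t g(s,X_s,X_s\pi_s(U))\,ds
+\int_\sigma^tX_{s-}\,dU_s+K_t-K_\sigma
\end{equation}
has a nonnegative adapted l\`adl\`ag solution on $[\sigma,\zeta\wedge T]$.
For $t<\zeta$, it satisfies
\begin{equation}
\label{eq:variation}
X_t=\Gamma_t\Bigl(x+\int_\sigma^t\Gamma_s^{-1}\,dK_s\Bigr),
\qquad
\Gamma_t=G_t\exp\int_\sigma^ta_s\,ds,
\end{equation}
for some process $a$ with $|a|\leq\ell$.
\end{lemma}

\begin{proof}
Almost surely, $\int_0^T\ell_s\,ds<\infty$, and $G$ is bounded and bounded
away from zero before $\zeta$. For $t<\zeta$, solve pathwise
\[
V_t=x+\int_\sigma^tG_s^{-1}g(s,G_sV_s,G_sV_s\pi_s(U))\,ds
+\int_\sigma^tG_s^{-1}\,dK_s .
\]
The drift is $\ell_s$-Lipschitz in $V_s$ and vanishes at $V_s=0$. There is
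thus a unique solution, which is adapted and of finite variation, and its
drift equals $a_sV_s$ with $|a|\leq\ell$. Set $X=GV$ before $\zeta$.
Variation of constants gives~\eqref{eq:variation}, so $X\geq0$.

The process $V_+$ of right limits is c\`adl\`ag and of finite variation.
Integration by parts gives, on $(\sigma,\zeta)$,
\[
d(GV_+)=V_-\,dG+G\,dV_+
=X_-\,dU+g(t,X,X\pi(U))\,dt+dA+dB .
\]
Since $G_tV_{t+}=X_t+\Delta B_t$, this is~\eqref{eq:proportional} for
$t<\zeta$. If $\zeta\leq T$, set $X_\zeta=\Delta A_\zeta$. This equals
$X_{\zeta-}(1+\Delta U_\zeta)+\Delta A_\zeta$, so the equation also holds
at $\zeta$.
\end{proof}

A second claim must take the opposite side of this stake. It remains above
$R$ if the stake is the smaller of the two surpluses and the roles are
reassigned often enough.

\begin{lemma}[Exchange between two claims]
\label{lem:exchange}
Let $\bn$ be a system ending at $\sigma$, and let $\mathcal I$ be an
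$\F_\sigma$-measurable two-element subset of $\{1,\dots,m\}$. Let
$\tau\in\T_\sigma$, and let $U\in\Mspace$ satisfy
$-1\leq\Delta U\leq\frac12$. Then $\bn$ has a continuation ending at $\tau$
such that, on $(\sigma,\tau]$,
\begin{equation}
\label{eq:exchange}
dn^i_t=\bigl(\ind_{\{I_t=i\}}-\ind_{\{I'_t=i\}}\bigr)X^{I_t}_{t-}\,dU_t,
\qquad i=1,\dots,m,
\end{equation}
where $I,I'$ are predictable processes with $\{I_t,I'_t\}=\mathcal I$.
\end{lemma}

\begin{proof}
Put $\eta=1/100$ and $\ell=L(1+|\pi(U)|)$.

\step{Step 1: One round.}
Suppose that the continuation has been constructed up to a stopping time
$\rho\in[\sigma,\tau]$ and ends there. Label $\mathcal I=\{I,I'\}$ so that
$X^I_\rho\leq X^{I'}_\rho$, breaking ties by the order of the indices. Let
$G$ be the stochastic exponential of $U-U_{\cdot\wedge\rho}$, and set
\[
\rho'=\tau\wedge\inf\Bigl\{t>\rho:\
G_t\notin(e^{-\eta},e^{\eta})\ \text{ or }\
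\int_\rho^t\ell_s\,ds\geq\eta\Bigr\}.
\]
A jump $\Delta U=-1$ sends $G$ to zero. So Lemma~\ref{lem:proportional},
started from $X^I_\rho$ at time $\rho$, gives a solution $\widehat X\geq0$
on all of $[\rho,\rho']$. Add the locally square-integrable martingale
$\int\ind_{(\rho,\rho']}\widehat X_-\,dU$ to $n^I$, and subtract it from
$n^{I'}$. By~\eqref{eq:pi} and uniqueness for~\eqref{eq:surplus}, the new
surplus $X^I$ equals $\widehat X$ on $[\rho,\rho']$. Put
$q_t=X^I_\rho+K_t-K_\rho$, which is nondecreasing.
By~\eqref{eq:variation},
\begin{equation}
\label{eq:small}
0\leq X^I_t\leq e^{3\eta}q_t,\qquad\rho\leq t<\rho'.
\end{equation}

\step{Step 2: The other surplus stays nonnegative.}
Let $\Sigma=X^I+X^{I'}$. On $[\rho,\rho')$,
\[
\Sigma_t=\Sigma_\rho+2(K_t-K_\rho)+\int_\rho^t\beta_s\,ds,
\]
where
\[
\beta_s=g(s,X^I_s,X^I_s\pi_s(U))+g(s,\Sigma_s-X^I_s,-X^I_s\pi_s(U)).
\]
Since $|\beta|\leq L|\Sigma|+2\ell X^I$, we can write $\beta=b\Sigma+c$
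with $|b|\leq L\leq\ell$ and $|c|\leq2\ell X^I$. We apply variation of
constants, using $\Sigma_\rho\geq2X^I_\rho$,
$\int_\rho^t\ell_s\,ds\leq\eta$ and~\eqref{eq:small}. This gives
\[
\Sigma_t\geq\bigl(2e^{-\eta}-2\eta e^{4\eta}\bigr)q_t
\geq\tfrac32e^{3\eta}q_t\geq\tfrac32X^I_t .
\]
Hence $X^{I'}\geq\frac12X^I\geq0$ on $[\rho,\rho')$. If $\rho'>\rho$, then
$\Delta U\leq\frac12$ yields
\[
X^{I'}_{\rho'}=X^{I'}_{\rho'-}-X^I_{\rho'-}\Delta U_{\rho'}
+\Delta A_{\rho'}\geq0 .
\]
A third surplus, if present, is nonnegative by Lemma~\ref{lem:rest}. By
Lemma~\ref{lem:apriori}(ii), we have obtained a continuation ending at
$\rho'$.

\step{Step 3: Finitely many rounds suffice.}
Set $\rho_0=\sigma$ and $\rho_{j+1}=\rho_j'$. By right-continuity,
$\rho_{j+1}>\rho_j$ whenever $\rho_j<\tau$. Consider a path on which
$\rho_j<\tau$ for all $j$, and let $\rho_\infty=\lim_j\rho_j$. Recall that
$\ell$ is integrable and that $U$ has finitely many jumps equal to $-1$.
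So there is $j_0$ such that no such jump occurs in
$(\rho_{j_0},\rho_\infty)$ and
$\int_{\rho_{j_0}}^{\rho_\infty}\ell_s\,ds<\eta$. The stochastic
exponential $G^*$ of $U-U_{\cdot\wedge\rho_{j_0}}$ then has a finite,
strictly positive left limit at $\rho_\infty$. On the other hand,
$G^*_{\rho_{j+1}}/G^*_{\rho_j}\notin(e^{-\eta},e^\eta)$ for all
$j\geq j_0$. This is a contradiction.

Thus $\rho_j=\tau$ for large $j$, almost surely, and
Lemma~\ref{lem:apriori}(iii) gives the required continuation. The labels
on $(\rho_j,\rho_{j+1}]$ are $\F_{\rho_j}$-measurable, so they form
predictable processes.
\end{proof}

We now accelerate the exchange, so that one of the two surpluses is
exhausted just before a given predictable time.

\begin{proposition}[Exhausting a surplus]
\label{prop:ruin}
Let $\bn$, $\sigma$ and $\mathcal I$ be as in Lemma~\ref{lem:exchange}, and
let $\tau\in\T_\sigma$ be predictable. Let $U^0\in\Mspace$ be purely
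discontinuous, with $-1\leq\Delta U^0\leq\frac12$. Then $\bn$ has a
continuation ending at $\tau$, in which $n^i$ is constant after $\sigma$
for $i\notin\mathcal I$, with the following property. On $\{\sigma<\tau\}$,
\[
\min_{i\in\mathcal I}X^i_t=\Delta A_t
\]
for $t=\tau$ and for every $t\in(\sigma,\tau)$ with $\Delta U^0_t=-1$.
\end{proposition}

\begin{proof}
Let $(\tau_j)_{j\geq1}$ announce $\tau$, and set $\sigma_0=\sigma$ and
$\sigma_j=\sigma\vee\tau_j$. Then $\sigma_j\uparrow\tau$. Choose constants
$c_j>0$ so large that
\[
\Pp\bigl(0<c_j(\sigma_j-\sigma_{j-1})<1\bigr)\leq2^{-j}.
\]
On $\{\sigma<\tau\}$, infinitely many of the increments
$\sigma_j-\sigma_{j-1}$ are positive. By the Borel--Cantelli lemma, almost
surely on this event,
\begin{equation}
\label{eq:speed}
\sigma_j<\tau\ \text{ for all }j,
\qquad
\sum_{j\geq1}c_j(\sigma_j-\sigma_{j-1})=\infty .
\end{equation}

Apply Lemma~\ref{lem:exchange} successively on the intervals
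$(\sigma_{j-1},\sigma_j]$, with $U=\sqrt{c_j}\,W+U^0$. By
Lemma~\ref{lem:apriori}(iii), we obtain a continuation ending at $\tau$,
with $\Delta\bn_\tau=0$ on $\{\sigma<\tau\}$. Write
$\underline X=\min_{i\in\mathcal I}X^i$.

If $t\in(\sigma,\tau)$ and $\Delta U^0_t=-1$, then~\eqref{eq:exchange}
and~\eqref{eq:surplus-jumps} give
\[
X^{I_t}_t=\Delta A_t,\qquad
X^{I'_t}_t=X^{I'_t}_{t-}+X^{I_t}_{t-}+\Delta A_t\geq\Delta A_t .
\]
Hence $\underline X_t=\Delta A_t$.

Since $U^0$ is strongly orthogonal to $W$, the Brownian component of
$\pi(\sqrt{c_j}\,W+U^0)$ is $\sqrt{c_j}$. Therefore,
by~\eqref{eq:exchange} and~\eqref{eq:pi},
\[
\sum_{j\geq1}c_j\int_{\sigma_{j-1}}^{\sigma_j}\underline X_s^2\,ds
\leq\sum_{i=1}^m\int_0^T|\pi_s(n^i)|^2\,ds<\infty
\qquad\text{a.s.}
\]
On $\{\sigma<\tau\}$ the left limit $\underline X_{\tau-}$ exists, and
by~\eqref{eq:speed} it must be zero. As $\Delta\bn_\tau=0$,
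equation~\eqref{eq:surplus-jumps} gives $\underline X_\tau=\Delta A_\tau$.
\end{proof}

\section{The global duality result}
\label{sec:duality}

Throughout this section, $C_0$ is the constant of
Lemma~\ref{lem:apriori}.

\subsection{Two claims at prescribed stopping times}

A general stopping time cannot be announced. We therefore combine the
Brownian exchange with a stake on the occurrence of the stopping time
itself.

\begin{theorem}[Two claims]
\label{thm:two}
For any $S_1,\dots,S_r\in\T$, there are $D^1,D^2\in\Cl^*$ with
$\|D^i-R\|_{\Sspace}\leq C_0\|K_T\|_2$ such that
\[
D^1_{S_l}\wedge D^2_{S_l}=R_{S_l}+\Delta A_{S_l}
\quad\text{a.s.},\qquad l=1,\dots,r.
\]
\end{theorem}

\begin{proof}
Let $H_t$ be the number of distinct points of $\{S_1,\dots,S_r\}$ in
$(0,t]$, and let $\Lambda$ be the compensator of $H$. Since $H$ is
bounded, $H-\Lambda\in\Mspace$. Define the purely discontinuous martingale
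\[
U^0=-\int\frac{\ind_{\{\Delta\Lambda\leq1/3\}}}{1-\Delta\Lambda}\,
d(H-\Lambda),
\]
where the integrand is zero on $\{\Delta\Lambda>1/3\}$. The integrand is
predictable and bounded, so $U^0\in\Mspace$. If $\Delta H_t=1$ and
$\Delta\Lambda_t\leq\frac13$, then $\Delta U^0_t=-1$. In all other cases,
$\Delta U^0_t\in[0,\frac12]$.

Set $\tau_0=0$ and
$\tau_{j+1}=T\wedge\inf\{t>\tau_j:\Delta\Lambda_t>\frac13\}$. Since
$\Lambda$ is predictable and has finitely many jumps larger than
$\frac13$, these times are predictable, and $\tau_j=T$ for large $j$.
Start from the zero system of size two, and apply
Proposition~\ref{prop:ruin} successively on the intervals
$(\tau_j,\tau_{j+1}]$. Lemma~\ref{lem:apriori}(iii) gives a system
continuing all of these.

Let $t=S_l(\omega)$. If $t=0$, then $X^1_t=X^2_t=0=\Delta A_t$. Otherwise
$\tau_j<t\leq\tau_{j+1}$ for some $j$. Either $t=\tau_{j+1}$, or
$\Delta\Lambda_t\leq\frac13$ and hence $\Delta U^0_t=-1$. In both cases
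$X^1_t\wedge X^2_t=\Delta A_t$. Take $D^i=R+X^i$. The norm bound is
Lemma~\ref{lem:apriori}(i).
\end{proof}

\subsection{Approximation at all times}

During a Brownian exchange, both surpluses involved may be large. A third
claim covers this period. When the jump intensity is infinite, the surplus
can instead be moved in a single jump, and the third claim is not needed.

\begin{theorem}[Approximation by finitely many claims]
\label{thm:three}
Let $m=3$, or let $m=2$ and $\nu(E)=\infty$. For every $\eps>0$, there are
$D^1,\dots,D^m\in\Cl^*$ with $\|D^i-R\|_{\Sspace}\leq C_0\|K_T\|_2$ such
that, almost surely, for all $t\in[0,T]$,
\begin{equation}
\label{eq:approximation}
0\leq\min_{i\leq m}D^i_t-R_t
\leq\eps+e^{L\eps}\bigl(K^d_t-K^d_{(t-\eps)^+}\bigr).
\end{equation}
In particular, if $K$ is continuous, then $R\leq\min_iD^i\leq R+\eps$.
\end{theorem}

\begin{proof}
Put $\delta=\frac12\eps e^{-L\eps}$ and
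\[
\tau_j=T\wedge\inf\{t\geq0:t+A^c_t\geq j\delta\},\qquad j\geq0 .
\]
These times are predictable, $\tau_j<\tau_{j+1}$ on $\{\tau_j<T\}$, and
$\tau_j=T$ for large $j$. Between $\tau_j$ and $\tau_{j+1}$, both $t$ and
$A^c$ increase by at most $\delta$. We start from the zero system,
continue it over each of these intervals in turn, and pass to the limit by
Lemma~\ref{lem:apriori}(iii). Only the upper bound
in~\eqref{eq:approximation} then needs proof.

\step{Step 1: Three claims.}
Suppose that the system has been constructed up to $\tau_j$, and that
$X^{i_j}_{\tau_j}=\Delta A_{\tau_j}$ for an $\F_{\tau_j}$-measurable index
$i_j$. For $j=0$, take $i_0=1$. Apply Proposition~\ref{prop:ruin} on
$(\tau_j,\tau_{j+1}]$, with $U^0=0$ and
$\mathcal I=\{1,2,3\}\setminus\{i_j\}$. On $\{\tau_j<T\}$, it provides an
index $i_{j+1}\in\mathcal I$ with
$X^{i_{j+1}}_{\tau_{j+1}}=\Delta A_{\tau_{j+1}}$, and we take the smallest
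one. On $\{\tau_j=T\}$, put $i_{j+1}=i_j$.

The martingale with index $i_j$ is constant on $[\tau_j,\tau_{j+1}]$. For
$t$ in this interval, Lemma~\ref{lem:rest} gives
\[
X^{i_j}_t\leq e^{L\delta}
\bigl(\delta+\Delta A_{\tau_j}+K^d_t-K^d_{\tau_j}\bigr).
\]
If $\tau_j>0$, then $(t-\eps)^+<\tau_j$, so
$K^d_{(t-\eps)^+}\leq K^d_{\tau_j}-\Delta A_{\tau_j}$. If $\tau_j=0$, both
sides of this last inequality vanish. This
proves~\eqref{eq:approximation} for $m=3$.

\step{Step 2: A jump before each deadline.}
Now let $m=2$ and $\nu(E)=\infty$. Write $\sigma=\tau_j$ and
$\tau=\tau_{j+1}$, and suppose that the system ends at $\sigma$. Nothing
is changed on $\{\sigma=\tau\}$, and the pathwise statements below refer
to $\{\sigma<\tau\}$.

Take $(\sigma_l)$ and $(c_l)$ as in~\eqref{eq:speed}. Choose measurable
sets $E_l\subset E$ with $c_l\vee L^2\leq\nu(E_l)<\infty$. Put
\[
\Xi=\bigcup_{l\geq1}(\sigma_{l-1},\sigma_l]\times E_l,
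\qquad
\lambda_t=\sum_{l\geq1}\nu(E_l)\ind_{(\sigma_{l-1},\sigma_l]}(t).
\]
Let $\zeta$ be the time of the first point of $N$ in $\Xi$, with
$\zeta=\tau$ if there is none. This is well defined because $N$ has
finitely many points in $\Xi$ up to each $\sigma_l$. The compensation
formula gives $\Ee\int_\sigma^\zeta\lambda_t\,dt\leq1$. Since
$\int_\sigma^\tau\lambda_t\,dt=\infty$ by~\eqref{eq:speed}, we have
$\sigma<\zeta<\tau$ almost surely. The martingale
\[
U_t=-\int_0^{t\wedge\zeta}\!\!\int_E\ind_\Xi(s,e)\,\widetilde N(ds,de)
\]
belongs to $\Mspace$. It satisfies $dU=\lambda\,dt$ and
$|\pi(U)|=\sqrt\lambda$ on $(\sigma,\zeta)$, and $\Delta U_\zeta=-1$.

\step{Step 3: Two claims.}
Label the indices so that $X^I_\sigma\leq X^{I'}_\sigma$. This time we
stake the larger surplus. On $(\sigma,\zeta]$, set
\[
dn^{I'}=X^{I'}_-\,dU=-dn^I,
\]
where $X^{I'}\geq0$ is given by Lemma~\ref{lem:proportional}. Stop this
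exchange at
\[
\rho=\zeta\wedge\inf\{t\geq\sigma:X^I_t\leq0\}.
\]
By~\eqref{eq:surplus-jumps}, all left and right jumps of $X^I$ during the
exchange are upward. Hence $X^I\geq0$ on $[\sigma,\rho]$, and $X^I_\rho=0$
if $\rho<\zeta$. By Lemma~\ref{lem:apriori}(ii), we obtain a continuation
ending at $\rho$, and therefore also at $\tau$.

On $[\sigma,\rho)$, the process $X^I-K$ is absolutely continuous, with
derivative
\[
g(t,X^I,-X^{I'}\pi(U))-\lambda X^{I'}
\leq LX^I+(L\sqrt\lambda-\lambda)X^{I'}\leq LX^I .
\]
Write $\underline X=X^1\wedge X^2$. Gronwall's inequality gives
\[
\underline X_t\leq e^{L\delta}(\underline X_\sigma+K_t-K_\sigma),
\qquad\sigma\leq t<\rho .
\]
At time $\rho$, either $X^I_\rho=0$, or $\rho=\zeta$ and
$X^{I'}_\rho=\Delta A_\rho\leq K_\rho-K_\sigma$. So Lemma~\ref{lem:rest}
gives
\[
\underline X_t\leq e^{L\delta}(K_t-K_\sigma),\qquad\rho\leq t\leq\tau .
\]
For $j\geq1$, the last inequality on the preceding interval bounds
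$\underline X_\sigma$, and for $j=0$ we have $\underline X_\sigma=0$.
Consequently, with $\tau_{-1}=0$, on $\{\tau_j<T\}$,
\[
\underline X_t\leq e^{2L\delta}(K_t-K_{\tau_{j-1}})
\leq e^{L\eps}\bigl(2\delta+K^d_t-K^d_{(t-\eps)^+}\bigr),
\qquad\tau_j\leq t\leq\tau_{j+1}.
\]
Here we used $t-\tau_{j-1}\leq2\delta\leq\eps$. Since
$2\delta e^{L\eps}=\eps$, this is~\eqref{eq:approximation}.
\end{proof}

\subsection{Dual representation by global claims}

We can now identify the lower envelope of all global claims and discuss
its attainment.

\begin{theorem}[Global dual representation]
\label{thm:global}
Let $Y\in\Sspace$, and let $f$ be a Lipschitz driver satisfying
Assumption~M.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item Every $D\in\Cl$ satisfies $D\geq R+J$. There is a sequence $(D^j)$
in $\Cl^*$ such that, almost surely, $\inf_jD^j_t=R_t+J_t$ for all
$t\in[0,T]$. Hence, for every $S\in\T$,
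\begin{equation}
\label{eq:global}
\boxed{\ \essinf_{D\in\Cl}D_S=\essinf_{D\in\Cl^*}D_S
=\esssup_{\tau\in\T_S}\Ef{S}{\tau}(Y_\tau)+J_S .\ }
\end{equation}
\item If $\mathbb F$ is quasi-left-continuous, then $J=\Delta A$. If $Y$
is left-upper semicontinuous at predictable times, then $J=0$. In either
case, given finitely many stopping times, there are $D^1,D^2\in\Cl^*$
whose minimum attains~\eqref{eq:global} at each of them.
\item A single claim $D\in\Cl$ attains~\eqref{eq:global} at $S$ if and
only if $K_S=J_S$ a.s. In particular, some $D\in\Cl$ satisfies $D_S=R_S$
if and only if $K_S=0$ a.s.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $(\theta_l)$ be the times of Definition~\ref{def:gap}.

\step{Step 1: Lower bound.}
Let $D\in\Cl$. By Proposition~\ref{prop:local}, $X=D-R\geq0$. On
$Q_{\theta_l}$, Lemma~\ref{lem:jumps}(i) and~\eqref{eq:surplus-jumps} give
$X_{\theta_l}=X_{\theta_l-}+\Delta A_{\theta_l}\geq\Delta A_{\theta_l}$.
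Thus $X\geq J$.

\step{Step 2: Removing the past reflection.}
Take the three claims of Theorem~\ref{thm:three} for each $\eps=1/j$,
$j\geq1$. On every path and for every $t$, the right-hand side
of~\eqref{eq:approximation} tends to $\Delta A_t$ as $\eps\downarrow0$.
The infimum of this countable family is therefore at most $R+\Delta A$.

\step{Step 3: Removing the jumps at which information arrives.}
Fix $\theta=\theta_l$. The variable
$x=X[0]_\theta=X[0]_{\theta-}+\Delta A_\theta$ is nonnegative,
square-integrable and $\F_{\theta-}$-measurable. For $F\in\F_\theta$,
$\alpha=\Pp(F\mid\F_{\theta-})$ and an integer $r\geq1$, set
\[
n_t=x\,\ind_{\{\alpha\leq1-1/r\}}\,\frac{\alpha-\ind_F}{1-\alpha}\,
\ind_{\{t\geq\theta\}} .
\]
The jump of $n$ is square-integrable and has zero conditional mean given
$\F_{\theta-}$, so $n\in\Mspace$. We have $X[n]=X[0]$ before $\theta$.
Moreover, $X[n]_\theta$ equals $x\ind_{F^c}/(1-\alpha)$ on
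$\{\alpha\leq1-1/r\}$, and equals $x$ elsewhere. By Lemma~\ref{lem:rest},
$R+X[n]\in\Cl^*$. This claim equals $R$ at time $\theta$ on
$F\cap\{\alpha\leq1-1/r\}$.

An essential intersection is realized by a countable subfamily. So there
is a sequence $(F_j)$ in $\F_\theta$, which we may take closed under
complements, such that $Q_\theta^c=\bigcup_j\{0<\alpha_j<1\}$, where
$\alpha_j=\Pp(F_j\mid\F_{\theta-})$. The events
$F_j\cap\{\alpha_j\leq1-1/r\}$, $j,r\geq1$, then cover $Q_\theta^c$ up to
a null set.

Add all these claims, for all $l$, to the family of Step~2. If
$J_t(\omega)<\Delta A_t(\omega)$, then $t=\theta_l(\omega)$ and
$\omega\notin Q_{\theta_l}$ for some $l$, so one of the added claims
equals $R$ at $(\omega,t)$. The infimum of the enlarged family is
therefore $R+J$. Together with Proposition~\ref{prop:local}, this
proves~(i). Assertion~(ii) follows from Definition~\ref{def:gap},
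Lemma~\ref{lem:jumps}(ii) and Theorem~\ref{thm:two}.

\step{Step 4: Attainment by one claim.}
Suppose that $K_S=J_S$. Since $J_S\leq\Delta A_S$, the process $K$
vanishes on $[0,S)$. So does $X[0]$, by Lemma~\ref{lem:rest}, and
\eqref{eq:surplus} gives $X[0]_S=K_S=J_S$. Thus $R+X[0]$ attains the
infimum.

Conversely, let $D\in\Cl$ have surplus $X$ with $X_S=J_S$, and let $n$ be
the martingale in~\eqref{eq:surplus}. Fix $t\in[0,T]$ and put
$\sigma=t\wedge S$. Let $X'\geq0$ solve~\eqref{eq:surplus} on $[\sigma,T]$
with zero martingale and $X'_\sigma=X_\sigma\ind_{\{S\leq t\}}$. On
$\{S\leq t\}$ we have $X'_S=X_S$. On $\{t<S\}$ we have
$X'_S\geq\Delta A_S\geq J_S=X_S$. Both $R+X'$ and $D$ are strong
$\mathcal E^f$-martingales on $[\sigma,T]$, so Assumption~M yields
$X'_\sigma\geq X_\sigma$. Hence $X_t=0$ a.s.\ on $\{t<S\}$.

Using rational $t$ and the inequalities $0\leq X\leq X_+$, we conclude
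that $X=0$ on $[0,S)$. By~\eqref{eq:surplus}, the martingale
$n_{\cdot\wedge S}$ has finite variation, and for $0<t\leq S$,
\[
\Delta n_t=J_S\ind_{\{t=S\}}-\Delta A_t\in[-\Delta A_t,0].
\]
Its jumps are thus nonpositive and occur only at the predictable times
$\theta_l$, where they have mean zero. So they vanish. Being a continuous
martingale of finite variation, $n_{\cdot\wedge S}$ is zero. Since also
$X_0=0$, equation~\eqref{eq:surplus} reduces to $X_S=K_S$. Hence
$K_S=J_S$.

Finally, each of the conditions $D_S=R_S$ and $K_S=0$ forces $J_S=0$. This
gives the last assertion of~(iii).
\end{proof}

\begin{example}
\label{ex:simple}
Let $f=0$ and $\nu=0$. In the three cases below, $R=Y$.
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item In the Brownian filtration, let $Y_t=T-t$. Then $K_t=t$ and $J=0$.
One global claim attains $R_S$ only if $S=0$ a.s., whereas the minimum of
two suitably chosen claims attains it for any $S$.

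\item In the Brownian filtration, let $Y_t=\ind_{\{t<T\}}$. Then
$J_T=\Delta A_T=1$. At time $T$ the global dual value is $1$, although
$R_T=0$.

\item Keep the reward of~(b), and enlarge only $\F_T$, by an event $F$ for
which $\alpha=\Pp(F\mid\F_{T-})$ is uniformly distributed on $(0,1)$. Then
$Q_T$ is null and the gap disappears. However, no finite family attains
the value at $T$. Indeed, write $D^i_T=x_i\ind_F+y_i\ind_{F^c}$ with
$\F_{T-}$-measurable $x_i,y_i$. Then
$\alpha x_i+(1-\alpha)y_i=D^i_{T-}\geq1$. If $\min_iD^i_T=0$, then
$\min_iy_i=0$, and so $\max_ix_i\geq1/\alpha$. This gives
$\sum_i\Ee[(D^i_T)^2]\geq\Ee[1/\alpha]=\infty$. The additional hypothesis
in Theorem~\ref{thm:global}(ii) therefore cannot simply be dropped.
\end{enumerate}
\end{example}

\begin{remark}
In a quasi-left-continuous filtration, continuity of $K$ is also necessary
for uniform approximation of $R$ by minima of finitely many claims.
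Indeed, suppose that $\min_iD^i\leq R+\eps$ for a finite family in $\Cl$.
Theorem~\ref{thm:global} gives $\Delta A\leq\eps$. Taking right limits and
using~\eqref{eq:surplus-jumps} gives $\Delta B\leq\eps$ on $[0,T)$.
\end{remark}

\subsection{The minimal number of claims}

We finish by showing that, in the Brownian--Poisson filtration, the number
of claims in Theorem~\ref{thm:three} cannot be reduced for any driver.

\begin{theorem}[Sharpness]
\label{thm:sharp}
For every Lipschitz driver $f$ satisfying Assumption~M, there is a
continuous reward $Y\in\Sspace$, with continuous $K$, such that the
following holds for every constant $c>0$.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item No $D\in\Cl$ satisfies $D\leq R+c$.
\item If $\mathbb F$ is the Brownian--Poisson filtration and
$\nu(E)<\infty$, then no $D^1,D^2\in\Cl$ satisfy $D^1\wedge D^2\leq R+c$.
\end{enumerate}
Consequently, in the Brownian--Poisson filtration, the least $m$ such that
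every nonlinear Snell envelope with continuous $K$ is a uniform limit of
minima of $m$ global claims is
\[
\boxed{\ m=3\ \text{ if }\nu(E)<\infty,
\qquad m=2\ \text{ if }\nu(E)=\infty .\ }
\]
Here uniform means uniform in $(\omega,t)$ outside an evanescent set.
\end{theorem}

\begin{proof}
The last assertion follows from (i), (ii) and Theorem~\ref{thm:three}.

\step{Step 1: The reward.}
Let $a=T/2$ and $h_j=2^{-j}T/4$. Since $W_a$ has a continuous law, there
are disjoint events $F_j\in\F_a$ with $\Pp(F_j)=\frac12j^{-4}$, $j\geq1$.
Define
\[
K_t=\sum_{j\geq1}\ind_{F_j}\,j\,
\Bigl(\frac{(t-a)^+}{h_j}\wedge2\Bigr).
\]
This process is continuous, adapted and nondecreasing, with $K_T\in L^2$.
Let $Y\in\Sspace$ be the solution of
$Y_t=-\int_0^tf(s,Y_s,0)\,ds-K_t$. Then $(R,M,A,B)=(Y,0,K,0)$ has the
defining properties in Theorem~\ref{thm:rbsde}. So $R=Y$, and the
reflection process is $K$.

Let $D^1,D^2\in\Cl$, with surpluses $X^i\geq0$ and martingales $n^i$.
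Below, $C$ denotes constants that may depend on these claims, on $c$ and
on the data, but not on $j$. Fix $j\geq2c$, and write $F=F_j$, $h=h_j$ and
$b=a+h$. On $F$, the process $K$ increases linearly by $j$ on each of the
intervals $[a,b]$ and $[b,b+h]$. By the Cauchy--Schwarz inequality,
\begin{equation}
\label{eq:short}
\Ee\int_a^{b+h}\bigl(X^i_s+|\pi_s(n^i)|\bigr)\,ds\leq C\sqrt h .
\end{equation}

\step{Step 2: One claim.}
Multiply~\eqref{eq:surplus} on $[a,b]$ by $\ind_F$ and take expectations.
This gives $\Ee[\ind_FX^1_b]\geq j\Pp(F)-C\sqrt h$, and hence
\begin{equation}
\label{eq:excess}
\Ee\bigl[\ind_F(X^1_b-c)^+\bigr]\geq\frac{j-c}{2j^4}-C\sqrt h .
\end{equation}
The right-hand side is positive for large $j$, which proves~(i).

\step{Step 3: A long excursion of $X^1$ is unlikely.}
Assume the hypotheses of~(ii), and suppose that $X^1\wedge X^2\leq c$.
Write $\pi(n^i)=(z^i,k^i)$. Let $\zeta$ be the time of the first point of
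$N$ after $b$, or $\infty$ if there is none. Then
$\Pp(\zeta\leq b+h)\leq\nu(E)h$. For $t\geq b$, set
\begin{gather*}
V^i_t=X^i_b+K_t-K_b+\int_b^tz^i_s\,dW_s+\int_b^t\beta^i_s\,ds,\\
\beta^i_s=g(s,X^i_s,\pi_s(n^i))-\int_Ek^i_s(e)\,\nu(de).
\end{gather*}
The process $V^i$ is continuous, and it equals $X^i$ before $\zeta$
because $n^i$ has no orthogonal part. By~\eqref{eq:short} and the
finiteness of $\nu$, we have $\Ee\int_b^{b+h}|\beta^i_s|\,ds\leq C\sqrt h$.

Define a stopping time by $\rho=b$ on $F^c$, and
\[
\rho=\inf\{t\geq b:V^1_t\leq c\}\wedge\zeta\wedge(b+h)
\quad\text{on }F .
\]
Then $\{\rho>b\}=F\cap\{X^1_b>c\}$. On this event $X^1>c$ on $[b,\rho)$,
so $0\leq V^2\leq c$ on $[b,\rho)$, and by continuity on $[b,\rho]$.

Let $q=\lfloor j/(2c)\rfloor$. For $0\leq l\leq q$, put $t_l=b+lh/q$ and
$u_l=\Pp(\rho\geq t_l)$. For $l<q$,
\[
V^2_{\rho\wedge t_{l+1}}-V^2_{\rho\wedge t_l}
\leq c\,\ind_{\{\rho\geq t_l\}},
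\qquad
K_{\rho\wedge t_{l+1}}-K_{\rho\wedge t_l}
\geq2c\,\ind_{\{\rho\geq t_{l+1}\}} .
\]
Taking expectations in the equation for $V^2$ gives
$2c\,u_{l+1}\leq c\,u_l+C\sqrt h$. By iteration,
\begin{equation}
\label{eq:unlikely}
\Pp(\rho=b+h)=u_q\leq2^{-q}+C\sqrt h .
\end{equation}

\step{Step 4: Contradiction.}
On $\{\rho>b\}$ we have $V^1_\rho=X^1_{\rho-}$, and this equals $c$ unless
$\rho=b+h$ or $\rho=\zeta$. Since $K$ is nondecreasing, optional sampling
and the Cauchy--Schwarz inequality give
\begin{align*}
\Ee\bigl[\ind_F(X^1_b-c)^+\bigr]
&=\Ee\bigl[\ind_{\{\rho>b\}}(V^1_b-c)\bigr]\\
&\leq\Ee\bigl[\ind_{\{\rho>b\}}(V^1_\rho-c)\bigr]+C\sqrt h\\
&\leq\|X^1\|_{\Sspace}\bigl(u_q+\nu(E)h\bigr)^{1/2}+C\sqrt h .
\end{align*}
Together with~\eqref{eq:excess} and~\eqref{eq:unlikely}, this yields
\[
\frac{j-c}{2j^4}\leq C\bigl(2^{-j/(4c)}+2^{-j/4}\bigr)
\qquad\text{for all }j\geq2c .
\]
The inequality fails for large $j$, which proves~(ii).
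\end{proof}

\end{document}
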